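# Stochastic three-term conjugate gradient: lower bounds for the tensor correction framework

Claude

*Autonomous unpublished manuscript*

**Abstract:** We prove lower bounds for the tensor stochastic three-term conjugate gradient (TSTCG) method of Liu, Yuan and Tang, run with a constant step size and independent mini-batches of any fixed size. The method uses a difference of function values, and we treat the natural ways of evaluating it. With stored mini-batch losses, the tensor correction can trap the iterates where sample losses agree. On an average of four planar quadratics with identity Hessians and bounded symmetric noise, reaching expected error $\epsilon$ takes $\exp(\Omega(1/\epsilon))$ iterations for every step size up to $1/2$. Adding suitable constants to the four losses reduces this to $O(\epsilon^{-1}\log\epsilon^{-1})$. With exact or same-batch values, and denominator parameters $\gamma_2,\gamma_3\le\gamma_1$, the worst-case squared gradient norm has a floor of order $\sigma^2/\gamma_1^2$ as the step size tends to zero, where $\sigma^2$ is the batch variance. In the same setting, a relative variance of order $\gamma_1^2$ can cause almost sure exponential divergence. The orders in the last two results are optimal.

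**Keywords:** stochastic optimization; three-term conjugate gradient; tensor correction; sufficient descent; lower bound; noise floor

## 1. Introduction

Many learning tasks take the form

$$\min_{x\in\mathbb R^d} f(x)=\mathbb E_\xi[f(x,\xi)], \tag{1.1}$$

and are solved using mini-batch gradients $g_k$. Three-term conjugate gradient directions [2] are attractive here because they satisfy $g_k^\top d_k=-\|g_k\|^2$ without a line search. Modified secant equations [3, 4] offer a second tool: they extract higher-order information from function values.

Liu, Yuan and Tang [1] combine these ideas in TSTCG. Their secant correction deliberately omits a factor $1/2$, and their denominator has three parameters $\gamma_1,\gamma_2,\gamma_3$. For a vanishing step size $\alpha$, their Theorem 2 bounds the long-run mean squared gradient by $2(1+2/\gamma_1)^2\sigma^2$. Under the Polyak–Łojasiewicz (PL) condition, their Theorem 1 and Corollary 1 assert a residual error $O(\alpha)$ and a complexity $O(\epsilon^{-1}\log\epsilon^{-1})$. We ask what the best possible guarantees are.

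Nonlinear processing of stochastic gradients is known to create bias. Nonconvergence examples exist for Adam [5, 7] and Muon [8]. The closest result in form is the tight error floor for gradient clipping of Koloskova, Hendrikx and Stich [6]. Those stochastic examples use asymmetric noise, and they do not transfer to TSTCG, which in one dimension is exactly stochastic gradient descent (SGD).

Lapucci and Pucci [9] prove convergence under interpolation for line search methods with bounded sufficient descent directions, under an additional covariance condition. Differences taken across batches are also known to harm secant updates [10]. To our knowledge, earlier work gives neither an exponential lower bound caused by a function-value correction nor a tight floor for a stochastic three-term method.

Our results hold for every fixed batch size.

- **Exponential trapping (Theorem 2).** With stored mini-batch losses and any parameters in $(0,1)^3$, a planar problem of condition number one requires $\exp(\Omega(1/\epsilon))$ iterations for every $\alpha\le1/(2L)$. The implied constant depends on the parameters and the batch size.
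- **A tight floor (Theorems 1 and 3).** With exact or same-batch values, a positive floor persists as $\alpha\to0$ for all parameters. If $\gamma_2,\gamma_3\le\gamma_1$, as in the experiments of [1], the worst-case floor is $\Theta(\sigma^2/\gamma_1^2)$ with absolute constants.
- **A tight divergence threshold (Theorems 1 and 3).** Relative variance below $\gamma_1^2$ gives linear convergence on PL problems for small $\alpha$. With exact or same-batch values and $\gamma_2,\gamma_3\le\gamma_1$, an absolute multiple of $\gamma_1^2$ permits divergence for all small $\alpha$.

Section 2 describes the method, Section 3 proves the upper bound, Section 4 gives the lower bounds, and Section 5 concludes.

## 2. The algorithmic framework

Fix $\gamma_1,\gamma_2,\gamma_3\in(0,1)$ and a batch size $b$, and write $\kappa=1/\gamma_1$. Let $F_0=f$. For $k\ge1$, let $F_k$ be the average of $b$ fresh independent sample losses, and let $\mathcal F_k$ be generated by the first $k$ batches. Put

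$$g_k=\nabla F_k(x_k),\qquad s_k=x_k-x_{k-1},\qquad y_k=g_k-g_{k-1}.$$

TSTCG sets $d_0=-g_0$ and $x_{k+1}=x_k+\alpha d_k$, where

$$d_k=-g_k+\frac{(Y_k^\top g_k)d_{k-1}-(d_{k-1}^\top g_k)Y_k}{D_k}, \tag{2.1}$$

$$D_k=\gamma_1\|Y_k\|\|d_{k-1}\|+\gamma_2\|Y_k\|\|g_k\|+\gamma_3\|g_{k-1}\|^2,$$

$$Y_k=y_k+\frac{H_k}{\|s_k\|^2}s_k,\qquad H_k=\Delta f_k+(g_{k-1}+g_k)^\top s_k. \tag{2.2}$$

If $g_{k-1}=0$, we set $d_k=-g_k$.

In [1], $\Delta f_k$ is written as $f(x_{k-1})-f(x_k)$. Evaluating this literally requires the whole data set, so we also cover its mini-batch substitutes.

- **Consistent values:** $\Delta f_k=P_k(x_{k-1})-P_k(x_k)$, where $P_k$ is always $f$, always $F_k$, or always $F_{k-1}$.
- **Stored values:** $\Delta f_k=F_{k-1}(x_{k-1})-F_k(x_k)$. This rule reuses the losses computed with the gradients.

In the plane, write $y\wedge d=y^{(1)}d^{(2)}-y^{(2)}d^{(1)}$ and $g^\perp=(-g^{(2)},g^{(1)})$.

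**Lemma 1.** *The correction $w_k=d_k+g_k$ satisfies $w_k\perp g_k$ and $\|w_k\|\le\kappa\|g_k\|$. In the plane, $w_k=\tau_kg_k^\perp$ with $\tau_k=N_k/D_k\in[-\kappa,\kappa]$, where*

$$N_k=y_k\wedge d_{k-1},\qquad M_k=y_k^\top d_{k-1}+H_k/\alpha,$$

$$D_k=\sqrt{N_k^2+M_k^2}\Big(\gamma_1+\gamma_2\frac{\|g_k\|}{\|d_{k-1}\|}\Big)+\gamma_3\|g_{k-1}\|^2. \tag{2.3}$$

*Proof.* We have $w_k=(d_{k-1}Y_k^\top-Y_kd_{k-1}^\top)g_k/D_k$. The matrix in parentheses is skew-symmetric, with norm at most $\|Y_k\|\|d_{k-1}\|$. It is unchanged when $Y_k$ is replaced by $y_k$, because $s_k=\alpha d_{k-1}$. In the plane it maps $g$ to $N_kg^\perp$. Finally, $Y_k^\top d_{k-1}=M_k$, so $\|Y_k\|^2\|d_{k-1}\|^2=N_k^2+M_k^2$. □

Thus the tensor correction acts only through the denominator.

## 3. Convergence

**Assumption 1.** *Every sample gradient is $L$-Lipschitz, and $f^*=\inf f>-\infty$.*

**Assumption 2.** *Batch gradients are unbiased, and $\mathbb E\|\nabla F_k(x)-\nabla f(x)\|^2\le\sigma^2+v\|\nabla f(x)\|^2$ for all $x$.*

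The setting of [1] is $v=0$. When $\sigma=0$, we call $v$ the relative variance.

**Theorem 1.** *Under Assumptions 1 and 2, suppose that*

$$a_1:=1-\kappa^2v-L\alpha(1+\kappa^2)(1+v)>0,$$

*and put $a_2=\kappa^2+L\alpha(1+\kappa^2)$. For every rule for $\Delta f_k$,*

$$\frac1K\sum_{k<K}\mathbb E\|\nabla f(x_k)\|^2\le\frac{2(f(x_0)-f^*)}{a_1\alpha K}+\frac{a_2\sigma^2}{a_1}.$$

*If also $\|\nabla f\|^2\ge2\eta(f-f^*)$ with $0<\eta\le L$, then*

$$\mathbb E f(x_K)-f^*\le(1-a_1\alpha\eta)^K(f(x_0)-f^*)+\frac{a_2\sigma^2}{2a_1\eta}.$$

*Proof.* Let $G=\nabla f(x_k)$. By Lemma 1, $|G^\top w_k|$ is at most $\kappa$ times the area of the parallelogram spanned by $G$ and $g_k$. This area is at most $\|G\|\|g_k-G\|$. Hence

$$G^\top w_k\le\tfrac12\|G\|^2+\tfrac12\kappa^2\|g_k-G\|^2.$$

Smoothness and $\|d_k\|^2\le(1+\kappa^2)\|g_k\|^2$ now give

$$\mathbb E f(x_{k+1})\le\mathbb E f(x_k)-\tfrac12\alpha a_1\mathbb E\|G\|^2+\tfrac12\alpha a_2\sigma^2.$$

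Summing proves the first bound. Inserting the PL inequality and iterating proves the second. □

**Remark 1.** The last recursion in the proof of [1, Theorem 1] likewise sums to a residual independent of $\alpha$. That residual equals the stated $O(\alpha)$ term only at the largest admissible step. The next section shows that the statement itself fails.

## 4. Lower bounds

### 4.1. Stored values: exponential trapping

Let $\xi$ be uniform on $\{-1,1\}^2$. For $0<\delta\le1$ and a constant $\Lambda$, define

$$f(x,\xi)=\tfrac12\|x-x^*\|^2+\delta\xi^{(1)}x^{(1)}+\xi^{(2)}(x^{(2)}+\Lambda), \tag{4.1}$$

where $x^*=(-\mu\delta,0)$ and $\mu=16^{-b}\gamma_1/1600$. Then $f(x)=\frac12\|x-x^*\|^2$, and the assumptions hold with $L=\eta=1$, $v=0$ and $\sigma^2=2/b$.

**Theorem 2.** *There are $\Lambda,c,\delta_0>0$, depending only on $\gamma_1,\gamma_2,\gamma_3,b$, with the following property. Let $\delta\le\delta_0$, $0<\alpha\le1/2$, $\|x_0\|\le1$ and $x_0^{(1)}\ge0$. Run TSTCG with stored values.*

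*(a) On problem (4.1),*

$$\mathbb E\|x_k-x^*\|^2\ge c\delta^2\qquad\text{for all }k\le\exp(c/\delta^2).$$

*(b) If the constant $3b\Lambda\xi^{(1)}$ is added to $f(x,\xi)$, then*

$$\mathbb E\|x_k-x^*\|^2\le8(1-\alpha)^{2k}+3\alpha\qquad\text{for all }k.$$

*Proof.* Constants in this proof depend only on $\gamma_1,\gamma_2,\gamma_3,b$. Let $(V_k,U_k)$ be the batch mean of $\xi$, with $V_0=U_0=0$, and put $e_k=(\delta V_k,U_k)$. Then

$$x_{k+1}-x^*=(1-\alpha)(x_k-x^*)+\alpha(w_k-e_k). \tag{4.2}$$

Every Hessian is the identity, so $N_k=(e_k-e_{k-1})\wedge d_{k-1}$ and

$$M_k=-\frac{(F_k-F_{k-1})(x_k)}{\alpha}+(2g_k-g_{k-1})^\top d_{k-1}-\frac\alpha2\|d_{k-1}\|^2. \tag{4.3}$$

*Step 1: the correction is small.* Suppose that $\|x_j-x^*\|\le3$ for $j\le k$. The gradients and directions up to time $k$ are then bounded independently of $\Lambda$.

If $U_k=U_{k-1}$, then $\|e_k-e_{k-1}\|\le2\delta$. Consequently,

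$$|\tau_k|\le\min\Big\{\kappa,\frac{2\delta(1+\kappa)}{\gamma_3\|g_{k-1}\|}\Big\},\qquad \|g_k\|\le(2+\kappa)\|g_{k-1}\|+2\delta,$$

and so $\|w_k\|\le C\delta$.

If $U_k\ne U_{k-1}$, the constant terms of $F_k$ and $F_{k-1}$ differ by at least $\Lambda/b$. For large $\Lambda$, (4.3) gives $|M_k|\ge\Lambda/(2b\alpha)$, whence $\|w_k\|\le C\alpha/\Lambda$. Fix $\Lambda$ so that this is at most $\alpha/(8\sqrt b)$.

In both cases, for some $C_0\ge2$,

$$\|w_k\|+2\delta\le\omega:=C_0\delta+\frac{\alpha}{8\sqrt b}. \tag{4.4}$$

For small $\delta$ we have $\omega\le1$, and (4.2) gives $\|x_{k+1}-x^*\|\le3$. By induction, these bounds hold for all $k$.

In part (b), the constant terms differ by at least $\Lambda/b$ whenever $e_k\ne e_{k-1}$, and $w_k=0$ otherwise. The same induction gives $\|w_k\|\le\alpha/8$. The iterates therefore stay within $\alpha/8$ of the solution of (4.2) with $w_k=0$, whose mean squared error is at most $4(1-\alpha)^{2k}+4\alpha/3$. This proves (b).

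*Step 2: large steps.* Put $A=64bC_0^2$ and suppose that $\alpha\ge A\delta^2$. Then $\omega\le\sqrt\alpha/(4\sqrt b)$. For $k\ge1$, let $\theta=1-(1-\alpha)^{k-1}$. Since $x_1^{(1)}\ge-\mu\delta/2$, (4.2) and (4.4) give

$$x_k^{(1)}+\mu\delta\ge\mu\delta/2-\omega\theta.$$

In $x_k^{(2)}$, the weighted sum of the $U_j$ has variance at least $\alpha\theta/(2b)\ge(2\omega\theta)^2$. The weighted sum of the $w_j^{(2)}$ is at most $\omega\theta$ in absolute value. By the triangle inequality in $L^2$, $\mathbb E|x_k^{(2)}|^2\ge(\omega\theta)^2$.

Whatever the value of $\omega\theta$, one of these two bounds yields $\mathbb E\|x_k-x^*\|^2\ge(\mu\delta/4)^2$. This also holds for $k=0$.

*Step 3: a restoring force for small steps.* Suppose now that $\alpha<A\delta^2$. Put

$$X_k=-\delta x_k^{(1)}/\alpha,\qquad X^*=\mu\delta^2/\alpha.$$

Then $X_0\le0$, and

$$X_{k+1}-X_k=\delta^2\big[\mu(1-X_k/X^*)+V_k-w_k^{(1)}/\delta\big]. \tag{4.5}$$

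In particular, $X_{k+1}=(1-\alpha)X_k+O(\delta^2)$. Let $\ell_0=\mu/A$ and $\ell=\min\{1,X^*\}\ge\ell_0$. The interval

$$I=[(1-\ell_0/2)\ell,\ (1-\ell_0/4)\ell]\subset[\ell/2,1]$$

has length at least $\ell_0^2/4$.

Suppose that $k\ge2$ and $X:=X_{k-1}\in I$. Write $h=x_{k-1}^{(2)}+U_{k-1}$ and $r=V_k-V_{k-1}$. We claim that

$$\frac{w_k^{(1)}}\delta=\mathbf 1_{\{U_k=U_{k-1}\}}\,\phi(r)+O(\sqrt\delta),\qquad \phi(r)=\frac{rh^2}{(\gamma_1+\gamma_2)|rX-h^2|+\gamma_3h^2}, \tag{4.6}$$

with $\phi(0)=0$. If $U_k\ne U_{k-1}$, this follows from $\|w_k\|\le\alpha<A\delta^2$. If $U_k=U_{k-1}$ and $r=0$, then $w_k=0$.

In the remaining case $|r|\ge2/b$. Since $|x_{k-1}^{(1)}|\le\delta$, each of $g_{k-1}$, $g_k$ and $-d_{k-1}$ equals $(0,h)+O(\delta)$. Therefore

$$N_k=O(\delta),\qquad M_k=rX-h^2+O(\delta),\qquad w_k^{(1)}=\frac{\delta r(h^2+O(\delta))}{D_k}.$$

Both $D_k$ and the denominator of $\phi$ are at least $\min\{\gamma_1,\gamma_3\}|r|X-O(\delta)$, which is bounded away from zero. If $|h|\le\sqrt\delta$, then $w_k^{(1)}/\delta$ and $\phi(r)$ are both $O(\delta)$. Otherwise $\|g_k\|/\|d_{k-1}\|=1+O(\sqrt\delta)$, and (2.3) gives (4.6).

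For $r>0$, let $D_\pm$ be the denominators of $\phi(\pm r)$. Then

$$\phi(r)+\phi(-r)=\frac{2(\gamma_1+\gamma_2)rh^2\min\{rX,h^2\}}{D_+D_-}\ge0. \tag{4.7}$$

Condition on $\mathcal F_{k-2}$, which determines $x_{k-1}$. The variable $r$ is symmetric, is independent of $(U_{k-1},U_k)$, and equals $2$ with probability $4^{-b}$. With probability $4^{-b}$, both $U_{k-1}$ and $U_k$ equal the sign of $x_{k-1}^{(2)}$, taken as $1$ at zero. In that event $1\le h^2\le16$. For $r=2$ we then have $D_\pm\le7h^2$, so (4.7) is at least $\gamma_1X/200$.

The main term in (4.6) thus has conditional mean at least $8\mu X$. By (4.5), for small $\delta$,

$$\mathbb E[X_{k+1}-X_k\mid\mathcal F_{k-2}]\le\delta^2\big[\mu(1-X/X^*)-8\mu X+O(\sqrt\delta)\big]\le-2\mu\ell_0\delta^2. \tag{4.8}$$

For the last inequality, use $X\ge1/2$ when $X^*\ge1$. When $X^*<1$, use $1-X/X^*\le\ell_0/2$ and $X\ge\ell_0/2$.

*Step 4: crossing $I$ is exponentially unlikely.* Steps taken from $I$ have length at most $C\delta^2$. Let $\bar X$ be the midpoint of $I$, and choose $n=\lfloor c_1/\delta^2\rfloor$ with $(n+2)C\delta^2<\ell_0^2/8$.

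Suppose that the process first reaches or passes the right end of $I$ at a time at most $K$. Let $j$ be the last earlier time with $X_j\le\bar X$. Then $X_j\in[\bar X-C\delta^2,\bar X]$, which forces $X_j,\dots,X_{j+n+1}$ to lie in the interior of $I$. By the choice of $j$,

$$X_{j+n+1}-X_{j+1}\ge-C\delta^2. \tag{4.9}$$

Now fix $j$ and condition on $\mathcal F_{j-1}$, with $X_j\in[\bar X-C\delta^2,\bar X]$. All $n$ increments in (4.9) satisfy (4.8). After their conditional means are subtracted, the even-indexed and odd-indexed increments each form a martingale difference sequence bounded by $2C\delta^2$. The Azuma–Hoeffding inequality bounds the probability of (4.9) by $2e^{-c_2n}$.

A union bound shows that $I$ is crossed by time $K$ with probability at most $2Ke^{-c_2n}$. This is at most $1/2$ for $K\le e^{c/\delta^2}$, if $c$ and $\delta$ are small. Before the crossing,

$$x_k^{(1)}+\mu\delta=\mu\delta(1-X_k/X^*)\ge\mu\ell_0\delta/4.$$

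This proves (a). □

**Remark 2.** Taking $\delta^2$ to be a large multiple of $\epsilon$ gives the lower bound $\exp(\Omega(1/\epsilon))$, with all coefficients of (4.1) bounded as $\epsilon\to0$. For even $b$, using $b^2/4$ copies of each loss gives a finite sum with the square-root batch size of [1], sampled with replacement.

**Remark 3.** The restoring force comes from the omitted factor $1/2$. If the last term of $H_k$ has coefficient $\lambda$, then $|rX-h^2|$ in (4.6) becomes $|rX-(2\lambda-1)h^2|$. At the classical value $\lambda=1/2$, the function $\phi$ is odd and its mean vanishes. We do not claim that this change makes the method converge in general.

### 4.2. Consistent values: outward drift

Identify $\mathbb R^2$ with $\mathbb C$, and consider

$$f(x,Q)=\tfrac12\|x\|^2+\tfrac12x^\top Qx,\qquad Qx=ax+a'\bar x. \tag{4.10}$$

Here $(a,a')\in\mathbb R\times\mathbb C$ is bounded, $\mathbb Ea=0$, and the joint law is invariant under rotations of $a'$. The map $Q$ is symmetric with mean zero, so $f(x)=\frac12\|x\|^2$.

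Let $(a_k,a_k')$ be the batch mean. For $k\ge1$ and $x_k\ne0$,

$$g_k=z_kx_k,\qquad z_k=1+a_k+a_k'\bar x_k/x_k.$$

By rotation invariance, $z_k$ is independent of $\mathcal F_{k-1}$ and has the law of $z=1+a_1+a_1'$. Assumption 2 holds with $\sigma=0$ and $v=\mathbb E|z-1|^2$.

We first study the directions with the iterate held at $x=1$. The *frozen chain* starts from $z_0\ne0$ and $\tau_0\in[-\kappa,\kappa]$, and is driven by independent copies $z_1,z_2,\dots$ of $z$. It sets

$$\hat d_j=(-1+i\tau_j)z_j,\qquad \tau_j=N_j/D_j,$$

$$N_j=(z_j-z_{j-1})\wedge\hat d_{j-1},\qquad M_j=(2z_j-p_j)^\top\hat d_{j-1}. \tag{4.11}$$

Here $D_j$ is given by (2.3) with $z,\hat d$ in place of $g,d$, and $p_j=1,z_j,z_{j-1}$ for the rules $P_k=f,F_k,F_{k-1}$, respectively.

Call the law of $Q$ *repelling* if $\mathbb P(z=0)=0$ and there is an index $j_0$ such that $\mathbb E\operatorname{Re}\hat d_{j_0}\ge4$ from every initial state. Since $\mathbb Ez=1$, this inequality is equivalent to

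$$\mathbb E[-\tau_{j_0}\operatorname{Im}z_{j_0}]\ge5. \tag{4.12}$$

Our first construction covers all parameters. As in [5, 6], a rare large sample restores the correct mean.

**Lemma 2.** *For all parameters, batch sizes and consistent rules, a repelling law exists. If $\gamma_2,\gamma_3\le\gamma_1$, it satisfies $v\le C$ and $\|Q\|\le Cb$ with $C$ absolute.*

*Proof.* Put $\Gamma=\gamma_1+\gamma_2+\gamma_3$, $q=2^{-12}\gamma_1/\Gamma$ and $\lambda=2^{15}/q$. Let $J,J'$ be Bernoulli variables with mean $q/b$, and let $\vartheta$ be a uniform angle, all independent. Set

$$a=(\lambda+1)(bJ'/q-1),\qquad a'=\tfrac12b\lambda Je^{i\vartheta}.$$

Then $\mathbb P(z=0)=0$ and $v\le(\lambda+1)^2/q+q\lambda^2/4$. The stated size bounds follow.

With probability at least $1-4q$, we have $z_1=z_2=-\lambda$. In that event $\tau_2=0$ and $\hat d_2=\lambda$, so

$$-\tau_3\operatorname{Im}z_3=\lambda(\operatorname{Im}z_3)^2/D_3\ge0.$$

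Independently, with probability at least $q/4$, we have $z_3=-\lambda+\frac12\lambda e^{i\vartheta}$ with $|\sin\vartheta|\ge1/2$. Then $D_3\le8\Gamma\lambda^2$, and the displayed quantity is at least $\lambda/(128\Gamma)$.

When $z_1=z_2=-\lambda$ fails, use $|\tau_3|\le\kappa$ and $\mathbb E|\operatorname{Im}z_3|\le q\lambda/2$. Altogether,

$$\mathbb E[-\tau_3\operatorname{Im}z_3]\ge\frac{q\lambda}{1024\Gamma}-\frac{2q^2\lambda}{\gamma_1}=\frac{16}\Gamma>5.\qquad\square$$

Matching Theorem 1 requires noise much smaller than the gradient. In the next construction, small radial noise sustains a large tangential component of the direction. The denominator then converts this component into outward motion.

**Lemma 3.** *There are absolute constants $\gamma_0,C>0$ such that, if $\gamma_2,\gamma_3\le\gamma_1\le\gamma_0$, then for every $b$ and every consistent rule there is a repelling law with $v\le C\gamma_1^2$ and $\|Q\|\le Cb\gamma_1$.*

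*Proof.* Write $\gamma=\gamma_1$. Let $m$ be a large absolute constant, and put $\nu=m^6$, $q=m^{-3}$ and $s=1/12$. Within this proof, $c,C$ are absolute and independent of $m$. Limits are taken as $\gamma\to0$ with $m$ fixed, uniformly in $b,\gamma_2,\gamma_3$ and the initial state.

*Step 1: the law.* Take independent variables as follows: $U,U'$ are uniform on $[-\sqrt3,\sqrt3]$, $\vartheta$ is a uniform angle, and $J,J'$ are Bernoulli with means $q/b$ and $1-m^{-1/b}$. Set

$$a=\gamma\big(\sqrt b\,U/\nu+bmJ'U'+2\nu(q-bJ)\big),\qquad a'=\gamma b\nu Je^{i\vartheta}.$$

Call a sample with $J=1$ a *kick*. Let $n$ and $n'$ count the samples in a batch with $J=1$ and $J'=1$. Then $z=1+\gamma\zeta$, where

$$\zeta=A+iB=W+2q\nu+\nu\sum_{l=1}^{n}(e^{i\vartheta_l}-2),\qquad W=\frac S\nu+m\sum_{l=1}^{n'}U_l',$$

and $S=b^{-1/2}\sum_{l\le b}U_l$. The variable $W$ is independent of the kicks, and

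$$\mathbb P(n'=0)=1/m,\qquad\mathbb EW^2\le1+m^2\log m,\qquad\mathbb E|B|\le q\nu,\qquad\mathbb E|B|^s\le q\nu^s\le\tfrac12.$$

Also $\mathbb E|\zeta|^2$ and $\|Q\|/(b\gamma)$ are bounded in terms of $m$ alone, which gives the required size bounds.

A log-concave density on $\mathbb R$ with variance one is bounded by one [11, Lemma 5.5]. This applies to $S$. Thus the conditional density of $W$ is at most $\nu$ when $n'=0$, and at most $1/m$ otherwise. In particular $\mathbb P(z=0)=0$, and

$$\sup_{y\in\mathbb R}\mathbb E|W-y|^{-s}\le C(m^{-s}+\nu^s/m)\le Cm^{-s}. \tag{4.13}$$

Put $t_j=\gamma\tau_j\in[-1,1]$. By (4.12), it remains to find $j_0$ with $\mathbb E[-t_{j_0}B_{j_0}]\ge5$.

*Step 2: the tangential component becomes large.* Let $T=\lceil\log^2\gamma\rceil$. We show that, for small $\gamma$,

$$\mathbb P(|t_{2T}|\ge20^{-12})\ge2/3. \tag{4.14}$$

The proof uses fractional moments, as is customary for random affine recursions [12].

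Call an index $j$ *tame* if $|\zeta_j|\le\gamma^{-1/4}$. For $j\ge1$, this fails with probability $O(\gamma^{1/2})$. Write $u_j=1/|t_j|$, $\beta_j=|B_j|+|B_{j-1}|$ and $\Delta A_j=A_j-A_{j-1}$. The exact identities

$$\operatorname{Re}\hat d_j=-\operatorname{Re}z_j-t_jB_j,\qquad\gamma\operatorname{Im}\hat d_j=t_j\operatorname{Re}z_j-\gamma^2B_j,$$

$$N_j=\Delta A_j\,\gamma\operatorname{Im}\hat d_{j-1}-\gamma(B_j-B_{j-1})\operatorname{Re}\hat d_{j-1}$$

follow from (4.11). If $j-1$ and $j$ are tame, then $|M_j|\le C(1+|t_{j-1}|\beta_j)$ and $D_j\le3\gamma(|N_j|+|M_j|+1)$. Hence

$$u_j\le3+C(1+|t_{j-1}|\beta_j)/|N_j|. \tag{4.15}$$

If also $u_{j-1}\le\gamma^{-3/2}$, then $|\gamma\operatorname{Im}\hat d_{j-1}|\ge|t_{j-1}|/2$. Since $N_j$ is affine in $W_j$ with this slope,

$$u_j\le3+C\,\frac{u_{j-1}+\beta_j}{|W_j-W_j^0|}, \tag{4.16}$$

where $W_j^0$ depends only on the past and on the kicks at time $j$.

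Let $\varrho$ be the first $j\ge1$ with $u_j\le\gamma^{-5/4}$. Given the history through time $j-2$, the following event has probability at least $q/4$: both $j-1$ and $j$ are tame, $n_{j-1}=0$, $n_j=1$, $|B_j|\ge\nu/2$, and $B_j\Delta A_jt_{j-1}\ge0$. The last condition costs at most a factor $1/2$, by symmetry of $B_j$. On this event,

$$|N_j|=|z_{j-1}|\,|\Delta A_jt_{j-1}+\gamma B_j|\ge\gamma\nu/4,$$

so (4.15) gives $u_j\le C/\gamma\le\gamma^{-5/4}$. Using disjoint pairs of indices, we get $\mathbb P(\varrho>T)\to0$.

Let $G_j$ be the event that $\varrho\le\min\{j,T\}$, that $1,\dots,j$ are tame, and that $u_l\le\gamma^{-3/2}$ for $\varrho\le l<j$. Put $E_j=\mathbb E[u_j^s;G_j]$, with $E_0=0$. For large $m$, (4.13), (4.16) and the subadditivity of $u\mapsto u^s$ give

$$E_j\le\gamma^{-5s/4}\mathbf 1_{\{j\le T\}}+2+\tfrac12E_{j-1}.$$

Thus $E_j\le2\gamma^{-5s/4}+4$ for all $j$, and $E_{2T}\le5$ for small $\gamma$. Markov's inequality gives

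$$\mathbb P(G_j,\ u_j>\gamma^{-3/2})=O(\gamma^{s/4}).$$

Summing the failure probabilities over $j\le2T$ shows that $\mathbb P(G_{2T})\to1$. Finally, $\mathbb P(G_{2T},\ u_{2T}^s>20)\le1/4$, which proves (4.14).

*Step 3: a one-step formula.* Suppose that $n_{j-1}=0$ and that $\zeta_{j-1},\zeta_j$ lie in a fixed bounded set. Abbreviate $t=t_{j-1}$, $\Delta=\Delta A_j$ and $B=B_j$. Then

$$N_j=\Delta t+o(1),\qquad M_j=-1+\chi Bt+o(1),$$

where $\Delta t$ denotes the product, $\chi=1$ if $p_j=z_j$, and $\chi=2$ otherwise. If $B=0$ or $|\Delta|\ge1$, then $N_j^2+M_j^2$ is bounded away from zero. In these cases, uniformly,

$$t_j=\Phi+o(1),\qquad\Phi=\frac{\Delta t}{\omega\sqrt{\Delta^2t^2+(1-\chi Bt)^2}+\theta}. \tag{4.17}$$

Here $\theta=\gamma_3/\gamma\in(0,1]$, and $\omega=1+(\gamma_2/\gamma)(1+\tau_{j-1}^2)^{-1/2}\in[1,2]$ is determined by the past.

*Step 4: the drift.* Take $j=j_0=2T+3$. Let $\mathcal R$ be the event that $n_{j-1}=0$ and $|W_{j-1}|,|W_j|\le\nu/4$. It is independent of $B_j$, so

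$$\mathbb E[|t_jB_j|;\mathcal R^c]\le q\nu\big(q+32\,\mathbb EW^2/\nu^2\big)\le2.$$

On $\mathcal R$, either $n_j=0$ and $B_j=0$, or $\Delta\le-\nu/2$. We have $|t_j|,|\Phi|\le1$, and $\mathbb E|\zeta|^2$ is bounded. Truncating $\zeta_{j-1},\zeta_j$ and applying Cauchy–Schwarz therefore shows that replacing $t_j$ by $\Phi$ changes $\mathbb E[-t_jB_j;\mathcal R]$ by $o(1)$.

Changing the signs of all kick angles at time $j$ reverses $B_j$ and preserves $A_j$. So we may further replace $-B\Phi$ by its average over $\pm B$, which is

$$\Psi=\frac{|\Delta tB|}2\Big(\frac1{\omega R_-+\theta}-\frac1{\omega R_++\theta}\Big)\ge0,\qquad R_\pm=\sqrt{\Delta^2t^2+(1\pm\chi|Bt|)^2}.$$

Consider three independent events.

1. At time $j-3$: $|t_{j-3}|\ge20^{-12}$, $n_{j-3}=0$ and $2\le|W_{j-3}|\le\nu$.
2. At both times $j-2$ and $j-1$: $n=n'=0$ and $|S|\le3$. In addition, $|S_{j-1}-S_{j-2}|\ge1/10$.
3. At time $j$: $n_j=1$, $|B_j|\ge\nu/2$ and $|W_j|\le\nu/4$.

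For large $m$, their probabilities are at least $1/2$, $m^{-2}/2$ and $q/2$. This follows from (4.14), Chebyshev's inequality and the density bounds in Step 1. Their intersection lies in $\mathcal R$.

When $B=0$, we have $|\Delta t|/(2|\Delta t|+3)\le|\Phi|\le|\Delta t|$. On the intersection, $|\Delta A_{j-2}|\ge1$ and $1/10\le\nu|\Delta A_{j-1}|\le6$. Two applications of (4.17) give $|t_{j-2}|\ge c$ and then $c\le\nu|t_{j-1}|\le7$.

At time $j$ we have $\nu/2\le|\Delta|\le4\nu$ and $\nu/2\le|B|\le\nu$. Hence $R_+\le C$ and $R_+^2-R_-^2=4\chi|Bt|\ge c$, so $\Psi\ge c\nu$. It follows that

$$\mathbb E[-t_jB_j]\ge c\nu qm^{-2}-2-o(1)=cm-2-o(1).$$

Choosing $m$ large and then $\gamma_0$ small proves (4.12). □

### 4.3. Consistent values: divergence and the noise floor

**Theorem 3.** *Fix $\gamma_1,\gamma_2,\gamma_3\in(0,1)$, a batch size $b$ and a consistent rule. There are a problem (4.10), with relative variance $v$, and a number $\alpha_0>0$ such that the following hold for every $0<\alpha\le\alpha_0$.*

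*(a) From every $x_0\ne0$, almost surely $\liminf_k k^{-1}\log\|x_k\|\ge2\alpha$.*

*(b) For each $\sigma>0$, there is a problem, independent of $\alpha$, with $f(x)=\frac12\|x\|^2$, uniformly Lipschitz sample gradients and batch variance at most $\sigma^2$, on which*

$$\mathbb E\|\nabla f(x_k)\|^2\ge\frac{\sigma^2}{1152\,v}.$$

*This holds for all large $k$ if $x_0\ne0$, and for all $k$ if $\|x_0\|\ge\sigma/\sqrt v$.*

*If $\gamma_2,\gamma_3\le\gamma_1$, one can take $v\le C\gamma_1^2$ and $\|Q\|\le Cb\gamma_1$, with $C$ absolute.*

*Proof.* Use the law of Lemma 3 when it applies, and that of Lemma 2 otherwise. This gives the final assertion. From now on, constants may depend on this law and on the parameters, but not on $\alpha$ or $\sigma$.

Since $|d_k|\le C|x_k|$, for small $\alpha$ the iterates never vanish, and $x_{k-1}/x_k=1+O(\alpha)$. Also,

$$\Delta f_k=-\alpha\nabla P_k(x_k)^\top d_{k-1}+O(\alpha^2|x_k|^2).$$

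Divide all vectors in Lemma 1 by the complex number $x_k$. This leaves $\tau_k$ unchanged and gives (4.11), with errors $O(\alpha)$ in its inputs.

For $k\ge1$, start a frozen chain at $(z_k,\tau_k)$ and drive it with the subsequent $z$'s. If $|z_k|,\dots,|z_{k+j_0}|\ge\varepsilon$, the denominators are bounded away from zero and the recursion is Lipschitz. The true and frozen values of $\tau$ then differ by at most $C_\varepsilon\alpha$ after $j_0$ steps. The excluded event has conditional probability at most $(j_0+1)\mathbb P(|z|<\varepsilon)$ given $\mathcal F_{k-1}$, and this tends to zero with $\varepsilon$.

Put

$$\lambda_k=\log|x_{k+1}/x_k|=\alpha\operatorname{Re}(d_k/x_k)+O(\alpha^2).$$

Then $|\lambda_k|\le C_*\alpha$ for some $C_*\ge2$. Choosing $\varepsilon$ and then $\alpha$ small, the repelling property gives $\mathbb E[\lambda_{k+j_0}\mid\mathcal F_{k-1}]\ge3\alpha$. For a large integer $T$ independent of $\alpha$, it follows that

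$$\mathbb E\big[\log|x_{k+T}/x_k|\ \big|\ \mathcal F_{k-1}\big]\ge2\alpha T. \tag{4.18}$$

The strong law for bounded martingale differences, applied to blocks of length $T$, proves (a).

For (b), put $R^2=\sigma^2/(36v)$. Choose a smooth $\psi:[0,\infty)\to[0,1]$ with $\psi=1$ on $[0,1]$, $\psi=0$ on $[2,\infty)$ and $|\psi'|\le2$. Use the losses

$$\tfrac12\|x\|^2+\tfrac12\psi(\|x\|/R)\,x^\top Qx.$$

Their gradients are uniformly Lipschitz. If $Q_k$ is the batch mean of $Q$, the gradient noise has norm at most $3\|Q_kx\|$ and vanishes for $\|x\|\ge2R$. Its variance is therefore at most $36vR^2=\sigma^2$.

After enlarging $C_*$, we still have $|\lambda_k|\le C_*\alpha$ everywhere. For small $\alpha$, a block starting with $|x_k|\le R/2$ stays in the disc of radius $R$, so (4.18) holds for that block.

We finish with an exponential drift argument in the style of [13]. Let

$$p=\frac1{C_*^2\alpha T},\qquad Z_k=\Big(\frac R{2|x_k|}\Big)^p.$$

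If $|x_k|\le R/2$, then (4.18) and the inequality $e^{-u}\le1-u+u^2$ for $|u|\le1$ give $\mathbb E[Z_{k+T}\mid\mathcal F_{k-1}]\le(1-C_*^{-2})Z_k$. Otherwise $Z_{k+T}\le e$. Thus

$$\mathbb EZ_{k+T}\le(1-C_*^{-2})\mathbb EZ_k+e\qquad(k\ge1).$$

It follows that $\mathbb EZ_k\le3C_*^2$ for all large $k$. If $|x_0|\ge R$, then $Z_0,\dots,Z_T\le1$ for small $\alpha$, and the bound holds for all $k$. In either case,

$$\mathbb P(|x_k|\le R/4)\le3C_*^2\,2^{-p}\le\tfrac12$$

for small $\alpha$. Hence $\mathbb E|x_k|^2\ge R^2/32$, which is (b). □

**Corollary 1.** *Use a consistent rule with $\gamma_2,\gamma_3\le\gamma_1$ and any batch size. There is an absolute $c>0$ such that*

$$\frac{c\,\sigma^2}{\gamma_1^2}\le\sup\ \limsup_{\alpha\to0}\ \limsup_{K\to\infty}\frac1K\sum_{k<K}\mathbb E\|\nabla f(x_k)\|^2\le\frac{\sigma^2}{\gamma_1^2}.$$

*The supremum is over initial points and problems satisfying Assumption 1, for some $L$, and Assumption 2 with $v=0$.*

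*Proof.* Combine Theorem 1 with Theorem 3(b). □

**Remark 4.** Suppose that $\gamma_2,\gamma_3\le\gamma_1$ and that $b\gamma_1$ is sufficiently small. Then Theorem 3(a) concerns a consistent least-squares problem. All samples have the same minimizer, and all their Hessians lie within $O(b\gamma_1)$ of the identity. SGD with a small step contracts at every iteration, while TSTCG diverges almost surely.

## 5. Conclusions

For consistent values and $\gamma_2,\gamma_3\le\gamma_1$, the limiting noise term in [1, Theorem 2] can be reduced to $\sigma^2/\gamma_1^2$, and any further improvement is at most an absolute factor. The $O(\alpha)$ residual of [1, Theorem 1] and the complexity of [1, Corollary 1] fail under all four evaluation rules, for all parameters and every fixed batch size. With stored values, additive constants in the sample losses decide between polynomial and exponential running time on the same gradient oracle.

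We have not proved a matching worst-case upper bound for stored values, or determined the order of the floor when $\gamma_2$ or $\gamma_3$ is much larger than $\gamma_1$. The constants in the examples are far from optimized, and these worst-case results do not contradict the experiments in [1].
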